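\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof of Minimax Optimality for Differentially Private Covariate Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy limits how accurately a treatment effect can be estimated from confidential records. Ohnishi and Awan proved that their two-stage covariate balancing estimator attains the best possible mean squared error, up to constants, at every sample size and privacy budget. Their proof locates an interior root of the empirical balancing equations with high probability and analyzes the privacy mechanism around that root. This article gives a shorter proof that never introduces the root. One change of variables, which shrinks the parameter set toward the true parameter, controls the mechanism on every database, and the sampling error is then bounded by variances of averages. We recover both the upper and the lower bound with better explicit constants. The upper bound no longer requires the true parameter to be an interior point.
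\end{abstract}

\section{Introduction}
Observational studies often draw on records that cannot be disclosed. Differential privacy (DP) limits what a published estimate reveals about any one record \citep{Dwork2006}, and minimax theory measures the accuracy lost to this requirement.

For a weighting estimator the loss arises twice, since both the weights and the weighted outcomes are computed from confidential data. \citet{OA} draw a propensity parameter by applying the K-norm gradient (KNG) mechanism of \citet{Reimherr2019} to the balancing equations of \citet{Zhao2019}. They then add Laplace noise to four weighted averages. Their main optimality result is Theorem~3.2, ``Finite-sample upper and lower risk bounds.'' It shows, with explicit constants, that the estimator attains the minimax rate $n^{-1}+\min\{1,(n\epsilon)^{-2}\}$ for every sample size $n$ and budget $\epsilon$.

The original proof passes through the nonprivate fit. Two applications of Hoeffding's inequality, with union bounds, define a good event. On that event a constrained optimality argument shows that the fit is a root with a ball around it inside the parameter set. A separate theorem bounds the distance from the KNG draw to such a root by polar integration. Its normalizing constant involves an incomplete gamma function, which leads to a case distinction on $n\epsilon$.

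Our proof makes three simplifications. First, we compare the KNG draw with its own image under a contraction toward the true parameter. The resulting inequality takes one line and holds on every database. The nonprivate fit, the inscribed ball, the polar integration, and the case distinction all disappear, and second moments replace the good event. Second, one algebraic inequality for the protected ratio handles the sampling error, the change of weights, and the Laplace noise, so the ratio is never differentiated. Finally, both terms of the lower bound follow from one triangle inequality, without a reduction to testing or any total variation estimate. Nothing beyond calculus and the inequalities of Cauchy--Schwarz, Minkowski, and Jensen is assumed.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:method} states two lemmas and the theorem. Appendices~\ref{app:lemmas} and~\ref{app:risk} contain the complete proofs.

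\subsection{Current Literature}
We know of no earlier proof of the theorem besides that of \citet{OA}. We retain their weight derivatives, weighted Gram matrix, Laplace moment calculation, and Bernoulli submodel, and our Lemma~\ref{lem:ratio} sharpens their stability inequality for ratios. \citet{Reimherr2019} gave an asymptotic analysis of KNG around the empirical minimizer. \citet{Chen2026} center their limit theory for the exponential mechanism in the same way. Other recent work treats different private procedures, based on the stability of balancing weights \citep{Lee2026} or on propensity score blocking \citep{Stewardson2026}.

Shrinking a convex set toward a comparison point is an established device. \citet{Blum1999} used it for universal portfolios, and \citet{Hazan2007} for exponential weights. Related scaling arguments bound the error of sampling from $\exp(-f)$ for convex $f$ \citep{Kalai2006,Bassily2014}. The KNG exponent need not be convex, so we use the device in a form that requires convexity only of the domain.

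The tools in the lower bound are also known. Moving a risk bound between two laws by Cauchy--Schwarz is the idea of the constrained risk inequality of \citet{Brown1996}. Two-point bounds from group privacy appear in \citet{Barber2014} and \citet{Acharya2021}, and \citet{Lalanne2023} combine group privacy with Jensen's inequality for a Bernoulli mean, as we do.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation and Causal Estimands}
The setting is that of \citet{OA}. A database $D$ holds $n$ iid records $(X_i,Z_i,Y_i)\in\mathcal X\times\{0,1\}\times[0,1]$, where $Y_i=Y_i(Z_i)$ and both potential outcomes lie in $[0,1]$. The propensity score is $e_0(x)=P(Z=1\mid X=x)$. For fixed $\alpha,\beta\in[-1,0]$, the estimand is the weighted average treatment effect (WATE)
\[
\tau_h=\mu_1-\mu_0,\qquad
\mu_z=\frac{\E\{h_0(X)Y(z)\}}{\E h_0(X)},\qquad
h_0=e_0^{\alpha+1}(1-e_0)^{\beta+1}.
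\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|U\|_{L^2}=(\E U^2)^{1/2}$, and $x_+=\max(x,0)$. Unconditional expectations cover both the data and the mechanism.

\subsection{Covariate Balancing Weights}
For a measurable feature map $\phi:\mathcal X\to\mathbb R^d$, let $e_\theta(x)=[1+\exp\{-\theta^\top\phi(x)\}]^{-1}$ and $\phi_i=\phi(X_i)$. The following assumption is in force throughout.

\begin{assumption}[Public domain]
The envelope $C_\phi=\sup_x\|\phi(x)\|$ is positive and finite. The fixed set $\Theta\subset\mathbb R^d$ is compact, convex, and of positive volume. For some $0<\eta<1/2$, all values $e_\theta(x)$ with $\theta\in\Theta$ and $x\in\mathcal X$ lie in $[\eta,1-\eta]$.
\end{assumption}

The arm weights are $w_1(e)=e^\alpha(1-e)^{\beta+1}$ and $w_0(e)=e^{\alpha+1}(1-e)^\beta$. Let $m>0$ and $M$ be the smallest and largest values that they take on $[\eta,1-\eta]$. They satisfy
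\begin{equation}
\label{eq:tilt}
e_0w_1(e_0)=(1-e_0)w_0(e_0)=h_0\ge\eta m.
\end{equation}
With $W_i(\theta)=w_{Z_i}\{e_\theta(X_i)\}$, the gradient of the balancing loss is the covariate imbalance
\[
g_n(\theta)=\frac1n\sum_{i=1}^n(1-2Z_i)W_i(\theta)\phi_i.
\]
In terms of the log odds $t=\log\{e/(1-e)\}$, the derivatives $k_z=d\log w_z/dt$ are
\begin{equation}
\label{eq:k}
k_1(e)=\alpha(1-e)-(\beta+1)e\in[-1,0],\qquad
k_0(e)=(\alpha+1)(1-e)-\beta e\in[0,1].
\end{equation}
Let $\underline c_z$ be the minimum of $w_z|k_z|$ on $[\eta,1-\eta]$. On this interval,
\begin{equation}
\label{eq:slope}
\underline c_z\le\frac{d}{dt}\{(1-2z)w_z\}=w_z|k_z|\le M.
\end{equation}
Each $k_z$ is affine and does not change sign, so on $(0,1)$ it vanishes everywhere or nowhere. Since $k_0-k_1=1$, it follows that $\underline c_0+\underline c_1>0$.

\subsection{Differential Privacy}
A randomized estimator $T$ is $\epsilon$-DP if replacing one record multiplies the probability of any output event by at most $\exp(\epsilon)$. Iterating and integrating this inequality gives group privacy. If $D$ and $D'$ differ in at most $k$ records and $G\ge0$ is measurable, then
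\begin{equation}
\label{eq:group}
\E\, G\{T(D)\}\ge\exp(-k\epsilon)\,\E\, G\{T(D')\},
\end{equation}
where the two databases are held fixed.

\section{Methodologies}
\label{sec:method}
\subsection{Private Point Estimator}
We recall the two stages of the estimator and give one lemma for each. The budget $\epsilon>0$ is split into fixed positive shares $\pi_0,\ldots,\pi_4$ that sum to one.

\subsubsection{Private Propensity Score Estimation}
The first stage draws $\tilde\theta$ from the density on $\Theta$ proportional to
\[
\exp\{-a\|g_n(\theta)\|\},\qquad a=\frac{n\pi_0\epsilon}{4C_\phi M}.
\]
The following lemma says that moving such a draw toward a fixed point cannot lower the exponent by much.

\begin{lemma}[Contraction]
\label{lem:shrink}
Let $f:\Theta\to\mathbb R$ be continuous, and let $\tilde\theta$ have density proportional to $\exp(-f)$ on $\Theta$. For any $\theta_0\in\Theta$ and $0<\lambda\le1$,
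\[
\Bigl\|\bigl[f(\tilde\theta)-f\{\theta_0+\lambda(\tilde\theta-\theta_0)\}\bigr]_+\Bigr\|_{L^2}\le1+d\log(1/\lambda).
\]
\end{lemma}
Appendix~\ref{app:shrink} gives the proof. The point $\theta_0$ need not minimize $f$ and may lie on the boundary. We can therefore take it to be the true parameter.

\subsubsection{Private WATE Estimation}
Fix a denominator floor $0<b<\eta m$, and define
\begin{gather*}
A_z(\theta)=\frac1n\sum_{i:Z_i=z}W_i(\theta)Y_i,\qquad
B_z(\theta)=\frac1n\sum_{i:Z_i=z}W_i(\theta),\\
R_b(A,B)=\clip_{[0,1]}\frac{A}{\max(B,b)},\qquad
T_b(\theta)=R_b\{A_1(\theta),B_1(\theta)\}-R_b\{A_0(\theta),B_0(\theta)\}.
\end{gather*}
The second stage draws independent centered Laplace variables $\nu_1,\ldots,\nu_4$ with scales $M/(n\pi_j\epsilon)$ and releases
\[
\tilde\tau_b=R_b\{A_1(\tilde\theta)+\nu_1,B_1(\tilde\theta)+\nu_2\}
-R_b\{A_0(\tilde\theta)+\nu_3,B_0(\tilde\theta)+\nu_4\}.
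\]
At any fixed $\theta$, replacing a record moves $a\|g_n(\theta)\|$ by at most $\pi_0\epsilon/2$ and each of the four averages by at most $M/n$. The joint density of $\tilde\theta$ and the noisy averages thus changes by a factor of at most $\exp(\sum_{j=0}^4\pi_j\epsilon)$, so $\tilde\tau_b$ is $\epsilon$-DP.

\begin{lemma}[Protected ratio]
\label{lem:ratio}
If $0\le A\le B$, then for all real $\delta_A$ and $\delta_B$,
\begin{equation}
\label{eq:ratio}
|R_b(A+\delta_A,B+\delta_B)-R_b(A,B)|
\le\frac{\max(|\delta_A|,|\delta_B-\delta_A|)}{\max(B+\delta_B,b)}.
\end{equation}
Consequently, $|T_b(\theta')-T_b(\theta)|\le2C_\phi\|\theta'-\theta\|$ for every database and all $\theta,\theta'\in\Theta$.
\end{lemma}
Appendix~\ref{app:ratio} gives the proof.

\subsection{Population Risk and Minimax Optimality}
Fix $g,r>0$. Let $\mathcal P$ be the class of laws for which $\{Y(0),Y(1)\}$ is independent of $Z$ given $X$, and
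\[
e_0=e_{\theta_0}\ \text{for some }\theta_0\in\Theta,\qquad
\E\{\phi(X)\phi(X)^\top\}\succeq gI_d.
\]
The class $\mathcal P_{\rm reg}\subseteq\mathcal P$ of \citet{OA} also requires the closed ball $\overline B(\theta_0,r)$ to lie in $\Theta$. Like them, we suppose that $\overline B(0,r)\subseteq\Theta$ and that some covariate law $P_X^\circ$ satisfies the Gram matrix condition. Define
\begin{gather*}
\kappa=\frac{\eta g(\underline c_0+\underline c_1)}2,\quad
\Lambda=MC_\phi^2,\quad
\chi=1+d\log\frac{4\Lambda}{\kappa},\quad
\sigma_\pi^2=\Bigl(\sum_{j=1}^4\pi_j^{-1}\Bigr)^2+\sum_{j=1}^4\pi_j^{-2},\\
K_{\rm stat}=\frac{16M^2}{b^2}+\frac{21\Lambda^2}{\kappa^2},\qquad
K_{\rm priv}=\frac{420\Lambda^2\chi^2}{\pi_0^2\kappa^2}+\frac{4M^2\sigma_\pi^2}{b^2}.
\end{gather*}

\begin{theorem}[Finite-sample risk bounds]
\label{thm:main}
Let $n\ge1$ and $\epsilon>0$ be arbitrary.

\textup{(i) Upper bound.}
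\[
\sup_{P\in\mathcal P}\E_P\{\tilde\tau_b-\tau_h(P)\}^2
\le\min\left\{4,\frac{K_{\rm stat}}n+\frac{K_{\rm priv}}{n^2\epsilon^2}\right\}.
\]

\textup{(ii) Lower bound.} Every real-valued $\epsilon$-DP estimator $T$ satisfies
\[
\sup_{P\in\mathcal P_{\rm reg}}\E_P\{T-\tau_h(P)\}^2
\ge\max\left\{\frac1{32n},\frac18\min\left(1,\frac1{n^2\epsilon^2}\right)\right\}.
\]
\end{theorem}

Appendix~\ref{app:risk} proves both parts. Together they give the minimax rate $n^{-1}+\min\{1,(n\epsilon)^{-2}\}$ on $\mathcal P_{\rm reg}$ and on $\mathcal P$.

Theorem~\ref{thm:main} implies Theorem~3.2 of \citet{OA}, including its explicit constants. Their lower bound has $1/256$ and $3/32$ in place of $1/32$ and $1/8$. Their upper bound is stated on $\mathcal P_{\rm reg}$, with constants that read, after substitution,
\begin{align*}
C_{\rm stat}&=\frac{16M^2}{b^2}+\left\{16+\frac{16d^4}{\exp(1)}\right\}\frac{\Lambda^2}{\kappa^2}
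+\frac{64d^2M^2C_\phi^2}{\exp(1)\kappa^2r^2},\\
C_{\rm priv}&=\max\left\{\frac{1024\Lambda^2(\chi_*^2+2\chi_*+2)}{\pi_0^2\kappa^2}+\frac{4M^2\sigma_\pi^2}{b^2},\
\frac{1024d^2}{\pi_0^2C_\phi^2r^2}\right\},
\end{align*}
where $\chi_*=d\log(2\Lambda/\kappa)+\log2$. We have $K_{\rm stat}<C_{\rm stat}$ because $16/\exp(1)>5$. Also $\Lambda\ge2\kappa$ by \eqref{eq:gram} below, so $\log(4\Lambda/\kappa)\le\frac32\log(2\Lambda/\kappa)$ and $420\chi^2\le945(\chi_*+1)^2$. Hence $K_{\rm priv}<C_{\rm priv}$.

\section{Concluding Remarks}
The risk of the private balancing estimator can be bounded without solving the balancing equations. If a draw were far from the true parameter, contracting it would substantially reduce its imbalance, and Lemma~\ref{lem:shrink} shows that such a reduction is unlikely. Convexity of $\Theta$ keeps the contracted point admissible, which is why no interior margin is needed.

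Our subject has been the minimax theorem. We do not treat the limit laws and confidence intervals of \citet{OA}, or the intermediate bound with exponential remainders in their appendix.

\appendix
\bigskip
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Proofs of the supporting bounds}
\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:shrink}}
\label{app:shrink}
\begin{proof}
The map $\psi(\theta)=\theta_0+\lambda(\theta-\theta_0)$ has Jacobian determinant $\lambda^d$, and $\psi(\Theta)\subseteq\Theta$ by convexity. Thus $\xi=f(\tilde\theta)-f\{\psi(\tilde\theta)\}-d\log(1/\lambda)$ satisfies
\[
\E\exp(\xi)=\frac{\lambda^d\int_\Theta\exp(-f\circ\psi)}{\int_\Theta\exp(-f)}
=\frac{\int_{\psi(\Theta)}\exp(-f)}{\int_\Theta\exp(-f)}\le1.
\]
Since $x_+^2\le\exp(x)$ for all real $x$, we get $\|\xi_+\|_{L^2}\le1$. The variable in the lemma is at most $\xi_++d\log(1/\lambda)$.
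\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}
\label{app:ratio}
\begin{proof}
Put $y=A/\max(B,b)=R_b(A,B)\in[0,1]$. For some $s\in[0,1]$ we have $\max(B+\delta_B,b)=\max(B,b)+s\delta_B$, and so
\[
\frac{A+\delta_A}{\max(B+\delta_B,b)}-y=\frac{\delta_A-ys\delta_B}{\max(B+\delta_B,b)}.
\]
The last numerator lies between $\delta_A$ and $\delta_A-\delta_B$, and clipping cannot increase the distance to $y$. This proves \eqref{eq:ratio}.

Now let $\ell=C_\phi\|\theta'-\theta\|$, so that $|\log W_i(\theta')-\log W_i(\theta)|\le\ell$ by \eqref{eq:k}. For $x,x'>0$ we have $|x'-x|\le\frac12(x'+x)|\log(x'/x)|$, which is $|\tanh u|\le|u|$ at $u=\frac12\log(x'/x)$. Fix an arm $z$, and assume by symmetry that $B_z(\theta')\ge B_z(\theta)$. Because $Y_i\in[0,1]$, the changes in $A_z$ and in $B_z-A_z$ are both bounded in absolute value by
\[
\frac1n\sum_{i:Z_i=z}|W_i(\theta')-W_i(\theta)|
\le\frac\ell2\{B_z(\theta')+B_z(\theta)\}\le\ell B_z(\theta').
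\]
By \eqref{eq:ratio}, each arm's ratio changes by at most $\ell$.
\end{proof}

\section{Proofs of the risk bounds}
\label{app:risk}
\subsection{The Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $P\in\mathcal P$. The bound $4$ holds because $\tilde\tau_b$ and $\tau_h$ lie in $[-1,1]$. For the other bound, write
\[
\tilde\tau_b-\tau_h=\{T_b(\theta_0)-\tau_h\}+\{T_b(\tilde\theta)-T_b(\theta_0)\}+\{\tilde\tau_b-T_b(\tilde\theta)\}.
\]

\paragraph{Sampling error.}
Unconfoundedness and \eqref{eq:tilt} give $\E B_z(\theta_0)=\E h_0(X)>b$ and $\E A_z(\theta_0)=\mu_z\E h_0(X)$, so $R_b$ equals $\mu_z$ at these means. Both $A_z(\theta_0)$ and $B_z(\theta_0)-A_z(\theta_0)$ are averages of $n$ iid variables in $[0,M]$, and each has variance at most $M^2/(4n)$. By \eqref{eq:ratio}, each arm has mean squared error at most $M^2/(2nb^2)$. Hence
\begin{equation}
\label{eq:one}
\|T_b(\theta_0)-\tau_h\|_{L^2}\le\frac{\sqrt2M}{b\sqrt n}=:x_1.
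\end{equation}

\paragraph{Propensity error.}
Let $S_n=n^{-1}\sum_i\underline c_{Z_i}\phi_i\phi_i^\top$. Each arm has conditional probability at least $\eta$ given $X$, so
\begin{equation}
\label{eq:gram}
2\kappa I_d\preceq\E S_n\preceq\Lambda I_d.
\end{equation}
Put $\Gamma=\|g_n(\theta_0)\|$ and $\Delta=\|S_n-\E S_n\|_F$. By \eqref{eq:tilt}, $\E g_n(\theta_0)=0$. Thus $\Gamma$ and $\Delta$ are norms of centered iid averages, whose uncentered summands have norms at most $MC_\phi$ and $\Lambda$. Therefore
\begin{equation}
\label{eq:var}
\|\Gamma\|_{L^2}\le MC_\phi/\sqrt n,\qquad\|\Delta\|_{L^2}\le\Lambda/\sqrt n.
\end{equation}

For $\theta\in\Theta$, apply the mean value theorem to each scalar $(1-2Z_i)W_i$ as a function of the log odds. By \eqref{eq:slope},
\[
g_n(\theta)-g_n(\theta_0)=\Bigl(\frac1n\sum_i\gamma_i\phi_i\phi_i^\top\Bigr)(\theta-\theta_0)
\quad\text{for some }\gamma_i\in[\underline c_{Z_i},M].
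\]
This matrix lies between $S_n\succeq(2\kappa-\Delta)I_d$ and $\Lambda I_d$. On every database, then,
\begin{equation}
\label{eq:sandwich}
(2\kappa-\Delta)\|\theta-\theta_0\|-\Gamma\le\|g_n(\theta)\|\le\Lambda\|\theta-\theta_0\|+\Gamma.
\end{equation}

Take $v=\tilde\theta-\theta_0$ and $\lambda=\kappa/(4\Lambda)$, and set $V=\{\|g_n(\theta_0+v)\|-\|g_n(\theta_0+\lambda v)\|\}_+$. Lemma~\ref{lem:shrink}, applied conditionally on $D$ with $f=a\|g_n\|$, gives $\|V\|_{L^2}\le\chi/a$. The left side of \eqref{eq:sandwich} at $\theta_0+v$ and the right side at $\theta_0+\lambda v$ give
\[
(7\kappa/4-\Delta)_+\|v\|\le V+2\Gamma.
\]
The error $U=|T_b(\tilde\theta)-T_b(\theta_0)|$ is at most $2C_\phi\|v\|$ by Lemma~\ref{lem:ratio}, and it is also at most $2$. Using one bound for each term below,
\[
\frac{7\kappa}4U\le(7\kappa/4-\Delta)_+U+\Delta U\le2C_\phi(V+2\Gamma)+2\Delta.
\]
This holds on every database, including those with a singular design or an empty arm. Taking $L^2$ norms and inserting \eqref{eq:var} and the value of $a$ yields
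\begin{equation}
\label{eq:two}
\|U\|_{L^2}\le\frac{24\Lambda}{7\kappa\sqrt n}+\frac{32\Lambda\chi}{7\kappa\pi_0n\epsilon}=:x_2+x_3.
\end{equation}

\paragraph{Laplace error.}
By \eqref{eq:ratio}, $|\tilde\tau_b-T_b(\tilde\theta)|\le b^{-1}\sum_j|\nu_j|$. The $|\nu_j|$ are independent, with mean and standard deviation both equal to $M/(n\pi_j\epsilon)$. Thus
\begin{equation}
\label{eq:three}
\|\tilde\tau_b-T_b(\tilde\theta)\|_{L^2}\le\frac{M\sigma_\pi}{bn\epsilon}=:x_4.
\end{equation}

Finally, add \eqref{eq:one}, \eqref{eq:two}, and \eqref{eq:three}. Since $\frac18+\frac47+\frac1{20}+\frac14<1$, Cauchy--Schwarz gives
\[
\E(\tilde\tau_b-\tau_h)^2\le\Bigl(\sum_{j=1}^4x_j\Bigr)^2
\le8x_1^2+\tfrac74x_2^2+20x_3^2+4x_4^2
\le\frac{K_{\rm stat}}n+\frac{K_{\rm priv}}{n^2\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{The Matching Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $q\in[0,1]$, let $P_q$ be the law under which $Y(0)=0$ and the variables $X\sim P_X^\circ$, $Z\sim\operatorname{Bernoulli}(1/2)$, and $Y(1)\sim\operatorname{Bernoulli}(q)$ are independent. Then $P_q\in\mathcal P_{\rm reg}$, with $\theta_0=0$ and $\tau_h=q$. Let $\rho^2=\sup_q\E_q(T-q)^2$, which we may assume finite. For any $p,q\in[0,1]$,
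\[
|p-q|\le\E_q|T-q|+\E_q|T-p|\le\rho+\E_q|T-p|.
\]
Since $(1+\sqrt3)^2<8$, every pair with $\E_q|T-p|\le\sqrt3\rho$ gives $\rho^2\ge(p-q)^2/8$. We exhibit two such pairs.

\paragraph{Sampling term.}
Take $p=1/2$ and $q=(1+n^{-1/2})/2$. The likelihood ratio of $P_q^n$ to $P_p^n$, with the potential outcomes included, is $L=\prod_i[1+n^{-1/2}\{2Y_i(1)-1\}]$. It satisfies $\E_pL^2=(1+1/n)^n\le3$. By Cauchy--Schwarz, $\E_q|T-p|=\E_p(L|T-p|)\le\sqrt3\rho$. Hence $\rho^2\ge1/(32n)$.

\paragraph{Privacy term.}
Take $q=0$ and $p=\min\{1,1/(n\epsilon)\}$. Setting all outcomes to zero turns a sample from $P_p$ into a sample from $P_0$. It changes at most $N=\sum_iY_i(1)$ records, and $N$ is independent of the resulting database. By \eqref{eq:group} and Jensen's inequality,
\[
\rho^2\ge\E_p(T-p)^2\ge\E_p\{\exp(-\epsilon N)\}\,\E_0(T-p)^2
\ge\exp(-\epsilon np)\,(\E_0|T-p|)^2.
\]
As $\epsilon np\le1$, we have $\E_0|T-p|\le\sqrt3\rho$. Hence $\rho^2\ge p^2/8$.
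\end{proof}

\end{document}
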